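# Load Balancing at the Edge of a Stability Window: Non-Universal Exponents and a Chi-Square Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel queues in discrete time under load-balancing policies that see only the ordering of the scaled queue lengths. Luo and Zubeldia showed that the stable arrival rates of such a policy can form several disjoint windows. We ask how the steady state degenerates at the edge of a window, and answer this for *catch-up edges*. At such an edge one overloaded queue is the longest, $m$ others grow at exactly its speed, and drift and fluid conditions make the system drain once it is overtaken. We assume bounded i.i.d. arrivals and services, and that the allocation to these $m+1$ queues ignores the order behind the leader.

The answer depends on the exit exponent $p$ of a random walk from an orthant. At distance $\epsilon$ from the edge, the mean queue length has order $\epsilon^{-2}$ if $p<2$, order $\epsilon^{p-4}$ if $2<p<4$, and order one if $p>4$, with logarithmic corrections at $p=2$ and $p=4$. Four-server policies with identical mean dispatch fractions attain every exponent in $[0,2]$. When $p<2$ and the fluid excursion is unique, we identify the limit law. For $m=1$ it is a multiple of a chi-square variable times a point of a closed fluid loop, sampled uniformly in time.

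**Keywords:** Load balancing; Non-monotone stability; Heavy traffic; Random walks in cones.

## 1. Introduction

We study $n$ parallel servers fed by one dispatcher. Every $T$ slots, the dispatcher ranks the scaled queue lengths and plans the next $T$ assignments from that ranking. This is the policy class $\Pi$ of Luo and Zubeldia [1]. It contains join-the-shortest-queue, power-of-$d$ choices, and their periodically updated variants.

The first question about such a policy is where it is stable. The answer need not be an interval. Policy A of [1] runs on four servers of total capacity $26$. It is stable for arrival rates in $(0,5)$, $(20/3,8)$ and $(10,12)$, and transient in the gaps between these windows.

The second question is how large the queues become as stability is lost. The heavy-traffic theory of [1] treats arrival rates approaching the total capacity, under a strict majorization condition. There the queue-length vector has order $1/\epsilon$, collapses onto a ray, and has an exponential limit.

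That theory does not say what happens to Policy A as the arrival rate *decreases* to $20/3$ or to $10$. At these loads an overloaded server is the longest, and a second server catches up with it ever more slowly. We determine the steady-state behavior at edges of this kind. The order $1/\epsilon$, the collapse and the exponential law all fail at these two loads. At other edges of the same kind, the mean delay does not diverge at all.

### 1.1. Our Contribution

All results assume the model of Section 3.1 and concern the catch-up edges of Definition 2.

1. **Exact orders at the edge.** We find the order of every steady-state moment on the stable side, classify the chain at the edge, and prove linear growth beyond it (Theorem 1). When the edge itself is stable, the queue length there has a power-law tail, although arrivals and services are bounded.

2. **A limit law without state-space collapse.** For $p<2$ and a unique fluid loop, we identify the limit of $\epsilon^2\mathbf Q$ (Theorem 2). We evaluate it at the edges $20/3$ and $10$ of Policy A (Corollary 1).

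3. **Non-universality.** Policies with the same fluid model can have any blow-up exponent in $[0,2]$ (Corollary 2). In particular, the mean queue length can stay bounded up to and including a load beyond which a queue grows at a rate bounded away from zero.

4. **Methodology.** The leader may lose and regain its position many times. We bound these interruptions conditionally on the noise that drives the pursuit. This reduces the analysis to the exit problem of a single random walk.

### 1.2. Basic Notation

We write $[n]=\{1,\dots,n\}$, $\mathcal S_n$ for the permutations of $[n]$, and $|x|=\max_j|x_j|$. A maximum over the empty set is zero. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$. The notation $f\asymp g$ means $cg\le f\le Cg$.

## 2. Literature Review

### 2.1. Non-Monotone Stability

Non-monotone stability was found in multiclass networks by Dumas [2] and in packet routing by Feige [3]. The closest work to ours is [1]. It introduces the class $\Pi$, gives Policy A, and identifies catch-up as the mechanism behind its windows. Its two certificates, persistent bottleneck dominance (PBD) and sequential catch-up drainage (SCD), depend only on mean drifts, and are used there to classify open intervals of loads. We study endpoints at which the PBD inequality becomes an equality. To our knowledge, the steady state near such endpoints has not been analyzed.

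### 2.2. Unconventional Heavy Traffic

The $1/\epsilon$ scale and the exponential limit go back to Kingman [4]; see [5, 6] for load balancing. Other limits are known for certain multiclass networks [7] and polling systems [8]. Simatos, Bouman and Borst [9] obtain the exponent $2$ at full load for a distributed scheduling rule, where it is caused by idleness before switching times. In our examples the singularity occurs below capacity, and its exponent varies continuously with second moments.

### 2.3. Methodology

Our pursuit problem is a relative of the capture problem of Bramson and Griffeath [10]. We use the exit-time theorems of Denisov and Wachtel [11, 12] and heat-kernel asymptotics in cones [13, 14]. A small drift pointing into the cone is studied in [15]; on the stable side of an edge, ours points outward. Covariance-dependent recurrence is known for driftless reflected walks in a quadrant [16]. For $m=1$, our law for the length of a pursuit is the near-critical busy-period law of [17]. We also use standard fluid-limit and exponential-drift arguments [18, 19].

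## 3. Queueing Model and Catch-Up Edges

### 3.1. Discrete-Time Queueing Model

In slot $t$, a batch of $A(t)$ jobs is sent to one server, and server $j$ can serve $S_j(t)$ jobs. If $A_j(t)$ denotes the number of jobs sent to server $j$, then
$$Q_j(t+1)=[Q_j(t)+A_j(t)-S_j(t)]^+ .$$
We write $\Lambda=\mathbb E A(t)$ for the total arrival rate, which is $n\lambda$ in [1]. It varies near a value $\Lambda_c>0$.

**Assumption 1 (Primitives).** The sequences $A,S_1,\dots,S_n$ are independent, and each is i.i.d. with values in $\{0,1,2,\dots\}$. The service laws are fixed and bounded, with means $\mu_j>0$ and variances $\sigma_j^2$. The batch law has a fixed finite support containing $0$. Its probabilities are positive and Lipschitz in $\Lambda$.

A policy in $\Pi$ has a cycle length $T$ and weights $\gamma_j>0$. Put $X_k^j=Q_j(kT)/\gamma_j$. At the start of cycle $k$, the permutation $\eta_k$ lists the servers in decreasing order of $X_k^j$, with ties broken uniformly at random. The destinations of the next $T$ batches are then drawn from a law that depends only on $\eta_k$. The policy does not depend on $\Lambda$.

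Let $f_j(\eta)$ be the expected fraction of slots given to server $j$ under $\eta$. The *free increment* of cycle $k$ and its conditional mean at $\Lambda_c$ are
$$\zeta_k^j=\frac1{\gamma_j}\sum_{t=kT}^{(k+1)T-1}\big(A_j(t)-S_j(t)\big),\qquad a_j(\eta)=\frac{T(\Lambda_cf_j(\eta)-\mu_j)}{\gamma_j}.$$

The empty state is accessible from every state, and recurrence refers to its class. We let $\mathbf Q$ have the stationary law at sampling epochs. Queues change by a bounded amount within a cycle, so Little's law turns our estimates of $\mathbb E\|\mathbf Q\|_1$ into estimates of mean delay.

### 3.2. Catch-Up Edges

**Definition 1 (Fluid Paths).** A fluid path is a Lipschitz function $x$ with values in $\mathbb R_+^n$, together with nondecreasing functions $w_\eta,I_j$ that start at zero, such that
$$x_j(t)=x_j(0)+\sum_\eta a_j(\eta)w_\eta(t)+I_j(t),\qquad \sum_\eta w_\eta(t)=t .$$
Here $I_j$ increases only when $x_j=0$, and $w_\eta$ increases only when $x_{\eta(1)}\ge\dots\ge x_{\eta(n)}$. The path *uses* $\eta$ when $w_\eta$ increases.

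A set $\mathcal A\subseteq\mathcal S_n$ *empties* a set $\mathcal J\subseteq[n]$ if the following holds for some $t_0$. Every fluid path on $[0,t_0]$ that has $|x(0)|\le1$ and uses only $\mathcal A$ satisfies $\max_{j\in\mathcal J}x_j(t)=0$ at some time $t$.

**Definition 2 (Catch-Up Edge).** Fix a server $o$ (the *pacer*), a set $\mathcal C$ of $m\ge1$ *chasers*, and a possibly empty set $\mathcal E$ of *bystanders*, all disjoint. The *race* and *drain* permutations are
$$\mathcal R=\{\eta:\eta(1)=o\},\qquad \mathcal D=\{\eta:\eta(1)\notin\mathcal E\cup\{o\}\}.$$
The load $\Lambda_c$ is a catch-up edge if the following conditions hold.

- **(E1) Tied race.** The joint law of the numbers of slots given to the pacer and the chasers is the same for all $\eta\in\mathcal R$. For some $v>0$ and all $\eta\in\mathcal R$, we have $a_j(\eta)=v$ on $\{o\}\cup\mathcal C$ and $a_j(\eta)<v$ elsewhere. Writing $f_j$ for the race fractions, there is a sign $\iota\in\{-1,1\}$ with
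$$b_j:=\iota T(f_j/\gamma_j-f_o/\gamma_o)>0,\qquad j\in\mathcal C .$$
- **(E2) Drainage.** For $\eta\in\mathcal D$, we have $a_o(\eta)<\min\{0,a_{\eta(1)}(\eta)\}$. Moreover, $\mathcal D$ empties $[n]$.
- **(E3) Bystanders.** For $j\in\mathcal E$ and $\eta\in\mathcal R\cup\mathcal D$, we have $a_j(\eta)<0$. Moreover, $\mathcal S_n$ empties $\mathcal E$.

We parametrize the load by $\Lambda=\Lambda_c+\iota\epsilon$. During a race, chaser $j$ then gains on the pacer at mean rate $\epsilon b_j$. The PBD inequality of [1] for the set $\{o\}$ holds for small $\epsilon<0$ and is an equality at $\epsilon=0$.

**Remark 1 (Checking the Conditions).** The set $\mathcal D$ empties $[n]$ if its permutations satisfy the partial-sum condition of [1], namely $\sum_{l\le i}\gamma_{\eta(l)}a_{\eta(l)}(\eta)<0$ for all $i$. Indeed, summation by parts then gives $\frac{d}{dt}\sum_j\gamma_jx_j^2\le-c|x|$. Condition (E3) holds if the bystanders have negative drift under every permutation.

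**Remark 2 (Scope).** Definition 2 does not cover every edge. It excludes edges where a single server saturates, such as the loads $8$ and $12$ for Policy A. It also excludes races led by a pool of servers.

### 3.3. The Race Exponent

Let $\Sigma$ be the covariance matrix of $(\zeta^o-\zeta^j)_{j\in\mathcal C}$ in a race cycle at load $\Lambda_c$. This matrix is positive definite. Indeed, the free increments are independent given the slot assignment, the batch size is not constant, and each chaser receives a slot with positive probability.

Let $\mathcal K=(0,\infty)^m$. Up to a constant factor, there is one positive homogeneous function $u$ on $\mathcal K$ that vanishes on $\partial\mathcal K$ and satisfies $\sum_{i,j}\Sigma_{ij}\partial_i\partial_ju=0$; see [11]. We set $u=0$ outside $\mathcal K$. The *race exponent* $p$ is the degree of homogeneity of $u$. For example:

- if $m=1$, then $p=1$;
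- if $\Sigma$ is diagonal, then $p=m$;
- if $m=2$ and $\Sigma$ has correlation $\rho$, then by [11, Example 2],
$$p=\pi/\arccos(-\rho).\tag{1}$$

## 4. Stability and Queue Length at the Edge

For $r\ge0$, define $\Phi_r(\epsilon)=\sum_{1\le t\le\epsilon^{-2}}t^{\,r-p/2}$.

**Theorem 1 (Behavior across a Catch-Up Edge).** *Suppose that Assumption 1 holds and that $\Lambda_c$ is a catch-up edge. There is $\epsilon_0>0$ with the following properties.*

*(a) For $0<\epsilon\le\epsilon_0$, the chain is positive recurrent. For each $r>0$,*
$$\mathbb E\|\mathbf Q\|_1^r\asymp\Phi_r(\epsilon)/\Phi_0(\epsilon).$$
*In particular,*
$$\mathbb E\|\mathbf Q\|_1\asymp\begin{cases}\epsilon^{-2},&p<2,\\ \epsilon^{-2}/\log(1/\epsilon),&p=2,\\ \epsilon^{p-4},&2<p<4,\\ \log(1/\epsilon),&p=4,\\ 1,&p>4.\end{cases}$$

*(b) For $\epsilon=0$, the chain is null recurrent if $p\le2$. If $p>2$, it is positive recurrent and $\mathbb P(\|\mathbf Q\|_1>y)\asymp y^{1-p/2}$ for $y\ge1$.*

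*(c) For $-\epsilon_0\le\epsilon<0$, the chain is transient and $Q_o(t)/t\to\Lambda f_o-\mu_o$ almost surely. This speed tends to $\gamma_ov/T>0$ as $\epsilon\uparrow0$.*

Appendix B contains the proof. The mechanism is a mismatch of scales: during a race the gaps move diffusively, while the queues grow linearly. A race lasts more than $t$ cycles with probability of order $t^{-p/2}$, up to the cutoff $t\approx\epsilon^{-2}$. Such a race builds a backlog of order $t$ and holds it for a time of order $t$.

When $p>4$, the transition is discontinuous. The mean delay is bounded on the stable side, including the edge, so it gives no warning of the linear growth just beyond.

## 5. Queue-Length Distribution at the Edge

For $p<2$, the system spends most of its time in long races and the drains that follow them. To obtain a limit law, we require these excursions to have a single fluid shape.

**Assumption 2 (Unique Loop).** There are $D>1$ and a continuous $\phi:[0,D]\to\mathbb R_+^n$, vanishing exactly at $0$ and $D$, with the following property. For $1\le t\le D$, every fluid path from the origin that uses only $\mathcal R$ on $[0,1]$ and only $\mathcal D$ on $[1,t]$ equals $\phi$ on $[0,t]$.

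With $b=(b_j)_{j\in\mathcal C}$, define
$$H(s)=s^{-p-m/2}\int_{\mathcal K}u(z)\exp\Big(-\frac{(z+sb)^\top\Sigma^{-1}(z+sb)}{2s}\Big)dz,\qquad s>0 .$$

**Theorem 2 (Limit Law).** *Suppose that Assumptions 1 and 2 hold at a catch-up edge with $p<2$. Then $H$ is nonincreasing, and $s\,d(-H)(s)$ is a finite nonzero measure. Let $\Theta$ have this law after normalization, and let $U$ be independent of $\Theta$ and uniform on $[0,D]$. As $\epsilon\downarrow0$,*
$$\epsilon^2\mathbf Q\ \Rightarrow\ \Theta\,\big(\gamma_j\phi_j(U)\big)_{j\in[n]},$$
*and all moments converge. If $m=1$, then $\Theta$ has the law of $(\Sigma/b^2)Z^2$ with $Z$ standard normal.*

Appendix C contains the proof. The variable $\Theta$ is the scaled length of the race in the current excursion, and $U$ is the phase of that excursion. The pacer leads on the first part of the loop and falls behind on the second. Hence the limit is not supported on a ray.

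## 6. Applications

### 6.1. The Lower Edges of Policy A

Policy A of [1] has $T=1$, $\gamma_j=1$ and $\boldsymbol\mu=(1,2,3,20)$. Its dispatch probabilities depend only on which queue is longest.

| Longest queue | Server 1 | Server 2 | Server 3 | Server 4 |
|---|---|---|---|---|
| 1 | 0.20 | 0.35 | 0 | 0.45 |
| 2 | 0 | 0.25 | 0.35 | 0.40 |
| 3 | 0 | 0 | 0.25 | 0.75 |
| 4 | 0 | 0 | 0 | 1 |

**Corollary 1 (Chi-Square Limits for Policy A).** *Under Assumption 1, Policy A is null recurrent at $\Lambda_c=20/3$ and at $\Lambda_c=10$. As $\epsilon=\Lambda-\Lambda_c\downarrow0$,*
$$\epsilon^2\mathbf Q\Rightarrow(\Sigma/b^2)\,Z^2\,\phi(U),$$
*where $Z$ is standard normal and $U$ is an independent uniform variable on $[0,2]$. The parameters are as follows. Unlisted coordinates of $\phi$ vanish, and $\mathbb EA^2$ is evaluated at $\Lambda_c$.*

| | $\Lambda_c=20/3$ | $\Lambda_c=10$ |
|---|---|---|
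| $b$ | $0.15$ | $0.10$ |
| $\Sigma$ | $0.55\,\mathbb EA^2-1+\sigma_1^2+\sigma_2^2$ | $0.60\,\mathbb EA^2-1+\sigma_2^2+\sigma_3^2$ |
| Pacer | $\phi_1(t)=\min\{t/3,\,4/3-t\}^+$ | $\phi_2(t)=\min\{t/2,\,5/2-2t\}^+$ |
| Chaser | $\phi_2(t)=\min\{t,\,2-t\}/3$ | $\phi_3(t)=\min\{t,\,2-t\}/2$ |
| $\lim\epsilon^2\,\mathbb E\sum_jQ_j$ | $1000\,\Sigma/81$ | $325\,\Sigma/8$ |

The hypotheses are verified in Appendix D.

### 6.2. Policies with Equal Dispatch Fractions

Take $\boldsymbol\mu=(1,2,2,20)$ and $\gamma_j=1$, and let $T$ be a multiple of $20$. For $q\in[0,1]$, define the policy $\pi_q$ as follows.

- If server 1 is ranked first, it receives $0.2T$ slots and server 4 receives $0.1T$ slots. With probability $1-q$, servers 2 and 3 split the remaining slots equally. With probability $q$, a fair coin gives all the remaining slots to one of them.
- Otherwise, the slots are divided in the proportions $(0,\,0.25,\,0.25,\,0.5)$.

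The fractions $f_j(\eta)$ do not depend on $q$. Hence neither do the fluid paths or the stability certificates of [1].

**Corollary 2 (Every Exponent in $[0,2]$ Occurs).** *Fix any primitives with these service rates that satisfy Assumption 1 at $\Lambda_c=20/3$, and let $T$ be sufficiently large. For every $\vartheta\in[0,2]$ there is $q\in[0,1]$ such that, under $\pi_q$,*
$$\mathbb E\|\mathbf Q\|_1\asymp(\Lambda-20/3)^{-\vartheta}\qquad\text{as }\Lambda\downarrow20/3 .$$
*The choice $q=0$ gives $\vartheta=2$, and $q=1$ gives $\vartheta=0$. Each $\pi_q$ is transient just below $20/3$.*

Appendix E contains the proof. Near this edge, herding helps: concentrating a cycle's traffic on one chaser makes it likely that some chaser overtakes the pacer early.

## Appendix A. Auxiliary Notation and Preliminary Theorems

Throughout, $|\epsilon|\le\epsilon_0$, where $\epsilon_0$ is reduced finitely many times. For $\epsilon=0$, read $\epsilon^{-2}=\infty$.

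### A.1. Auxiliary Notation

Let $\mathcal F_k$ be the history up to and including the choice of $\eta_k$. Put
$$V_k=\sum_{i<k}\zeta_i,\qquad M_k=\sum_{i<k}\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_i]\big).$$
Choose $\Delta\ge1$ so large that $|\zeta_k|\le\Delta$, $|X_{k+1}-X_k|\le\Delta$, and server $j$ wastes no service in cycle $k$ if $X_k^j\ge\Delta$. Then $X_{k+1}^j\ge X_k^j+\zeta_k^j$, with equality when $X^j_k\ge\Delta$. Considering the last visit of $X^j$ below $\Delta$ gives
$$X_0^j+V_k^j\le X_k^j\le X_0^j+2\Delta+\max_{0\le i\le k}(V_k^j-V_i^j).\tag{2}$$

**Fluid compactness.** Consider a sequence of trajectories with $\epsilon\to0$, each rescaled in time and space by a factor $y\to\infty$. Suppose that $|X_0|=O(y)$ and that $\max_k|M_k|=o(y)$ over a horizon of order $y$. Then a subsequence converges uniformly, jointly with the occupation times of the permutations, to a fluid path. This follows from the Arzelà–Ascoli theorem, because $\eta$ is used only when it orders $X$, and server $j$ wastes service only when $X^j<\Delta$.

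**The gap walk.** Let $\xi=(\xi_i)_{i\ge1}$ be i.i.d. copies of $(\zeta^j)_{j\in\{o\}\cup\mathcal C}$ in a race cycle. By (E1), this law does not depend on the race permutation. Define
$$W_t^j=\sum_{i\le t}(\xi_i^o-\xi_i^j)\quad(j\in\mathcal C),\qquad \tau_y=\inf\{t\ge0:\min_jW_t^j\le-y\}.$$
The walk $W$ has drift $-\epsilon b$.

From any stopping time on, we may construct the chain so that its $i$th subsequent race cycle uses $\xi_i$. The other variables of that cycle are drawn from their conditional law, using fresh randomness. All other cycles use fresh randomness only. In particular, *drain cycles keep their transition law conditionally on the entire sequence $\xi$.*

### A.2. Preliminary Theorems

We state the following results after the change of variables $\Sigma^{-1/2}$, which maps $\mathcal K$ to a convex cone.

**Theorem A.1 ([12, Corollary 2 and Lemma 15]).** *Let $\epsilon=0$, and fix a sufficiently large $y_1\ge1$. Then $t^{p/2}\mathbb P(\tau_{y_1}>t)$ has a finite positive limit. Conditionally on $\tau_{y_1}>t$, the vector $W_t/\sqrt t$ converges weakly to a law with positive density on $\mathcal K$.*

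**Theorem A.2 ([11, Lemma 18], [14, Lemma 6]).** *Let $k_s(g,z)$ be the transition density of driftless Brownian motion with covariance $\Sigma$, killed on leaving $\mathcal K$. There is $c_\Sigma>0$ such that, for each $s>0$, as $g\to0$ in $\mathcal K$,*
$$k_s(g,z)=(c_\Sigma+o(1))\,u(g)u(z)\,s^{-p-m/2}e^{-z^\top\Sigma^{-1}z/(2s)},$$
*uniformly for bounded $z\in\mathcal K$.*

For $m=1$, Theorem A.2 follows from the reflection principle.

## Appendix B. Proof of Theorem 1

**Step 1.** We estimate the exit time of the gap walk, uniformly in the drift.

**Lemma 1.** *For $0\le\epsilon\le\epsilon_0$, $y\ge1$, $s>0$ and integer $t$,*
$$\mathbb P(\tau_y>t)\le Cy^pe^{\epsilon y}(1+t)^{-p/2}e^{-c\epsilon^2t},\qquad t\ge0,\tag{3}$$
$$\mathbb E\big[e^{|W_t|/\sqrt t};\tau_y>t\big]\le C_s\,y^pt^{-p/2},\qquad 1\le t\le s\epsilon^{-2},\tag{4}$$
$$\mathbb P(\tau_{y_1}>t)\ge ct^{-p/2},\qquad 1\le t\le\epsilon^{-2}.\tag{5}$$

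This is proved in Appendix B.1.

**Step 2.** We turn the fluid hypotheses into exponential estimates.

**Lemma 2.** *Suppose that $\mathcal A$ empties $\mathcal J$, and let $0<\delta<1$. There is $K$ such that, for all sufficiently large $y_0$, the time*
$$\varsigma=\inf\Big\{k\ge0:\ \eta_k\notin\mathcal A,\ \text{ or }|X_k|\le y_0,\ \text{ or }\max_{j\in\mathcal J}X_k^j\le\delta|X_k|\Big\}$$
*satisfies $\mathbb P(\varsigma>K|X_0|+t\mid\mathcal F_0)\le e^{-ct}$ for all $t\ge0$.*

This is proved in Appendix B.2.

Fix $\delta\in(0,1)$ so small that $a_j(\eta)\le-2\delta\Delta$ in both of the following cases: $j=o$ and $\eta\in\mathcal D$; or $j\in\mathcal E$ and $\eta\in\mathcal R\cup\mathcal D$. Then fix $K$ and $y_0\ge\Delta$ so that Lemma 2 holds for both $(\mathcal S_n,\mathcal E)$ and $(\mathcal D,[n])$.

Let $d_k$ be the number of consecutive cycles, starting with cycle $k$, that are drain cycles with $|X|>y_0$. Lemma 2 gives
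$$\mathbb P(d_k>K|X_k|+t\mid\mathcal F_k)\le e^{-ct}.\tag{6}$$

**Step 3.** We divide the trajectory into rounds and bound their length.

For a round that begins at time $0$, define
$$\begin{aligned}\alpha&=\inf\{k\ge1:\ |X_k|\le y_0\ \text{ or }\ \textstyle\max_{j\in\mathcal E}X_k^j\le\delta|X_k|\},\\ \beta&=\inf\{k\ge\alpha:\ X_k^o\le y_0\ \text{ or }\ \eta_k(1)\in\mathcal E\},\\ \omega&=\inf\{k\ge\beta:\ |X_k|\le y_0\ \text{ or }\ \eta_k\notin\mathcal D\}.\end{aligned}$$
The next round begins at $\omega$. The race cycles from time $\alpha$ on are driven by $\xi$.

Every cycle in $[\alpha,\beta)$ is a race or drain cycle in which the pacer wastes no service. Let $N$ count the race cycles in this interval. Let $L$ count its drain cycles that precede at least one of these race cycles. Put
$$\hat\beta=\alpha+L+N,\qquad Y=1+\lceil|X_0|+2\Delta(\alpha+L)\rceil .$$
All cycles in $[\hat\beta,\omega)$ are drain cycles with $|X|>y_0$.

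**Lemma 3.** *With constants that do not depend on the initial state:*

*(a) $\mathbb P(L\ge\ell\mid\mathcal F_\alpha,\xi)\le e^{-c\ell}$;*

*(b) $N\le\tau_Y$;*

*(c) $\mathbb E[e^{c|X_\omega|};\omega<\infty]\le C$.*

This is proved in Appendix B.3. By Lemma 2, part (a) and (6), a round is almost surely finite unless $N=\infty$. By part (b), it is almost surely finite when $\epsilon\ge0$.

Let $\omega_0=\inf\{k\ge1:X_k=0\}$, and let $J$ be the number of rounds begun before $\omega_0$. A visit to the empty state always ends a round. By part (c), with conditional probability at least $1/2$, a round is infinite or ends in a fixed finite set. From that set, a bounded stretch without arrivals empties the system with probability at least $c$. Hence $1\le\mathbb EJ\le C$ from any initial state.

Now let $\epsilon\ge0$ and start the chain empty. Let $\nu$ be the expected counting measure of the initial states $(X,\eta)$ of these $J$ rounds, divided by $\mathbb EJ$. The strong Markov property gives, for $g\ge0$,
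$$\mathbb E\sum_{k<\omega_0}g(X_k)=\mathbb EJ\cdot\mathbb E_\nu\sum_{k<\omega}g(X_k).\tag{7}$$

By part (c), $\mathbb E_\nu e^{c|X_0|}\le C$. The variables $X_0$ and $\alpha$ are independent of $\xi$. Thus Lemma 2 and part (a) give $\mathbb P_\nu(Y\ge y\mid\xi)\le Ce^{-cy}$. With part (b), we obtain, for every nonnegative functional $F$,
$$\mathbb E_\nu[F(\xi);N>t]\le C\sum_{y\ge1}e^{-cy}\,\mathbb E[F(\xi);\tau_y>t].\tag{8}$$

Suppose that $\omega>t$ and $Y+N\le c_1t$, with $c_1$ small. Then $\hat\beta\le c_1t$ and $|X_{\hat\beta}|\le\Delta c_1t$, so $d_{\hat\beta}>K|X_{\hat\beta}|+t/2$. By (6) and a union bound over the values of $\hat\beta$, this has probability at most $Ce^{-ct}$.

Put $R=|X_0|+\Delta\omega$, which bounds both the length of the round and the largest value of $|X|$ in it. The preceding estimate, (8) and (3) yield
$$\mathbb P_\nu(R>t)\le Ct^{-p/2}e^{-c\epsilon^2t},\qquad t>0.\tag{9}$$

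**Step 4.** We construct long races.

Choose $\kappa>0$ so that $v\ge8\kappa$, and $a_j(\eta)\le v-8\kappa$ for $\eta\in\mathcal R$ and $j\notin\{o\}\cup\mathcal C$. Write $G_k^j=X_k^o-X_k^j$.

**Lemma 4.** *There is $C_1$ with the following property. Let $y\ge1$. Suppose that at most $y$ of the cycles $0,\dots,k-1$ are not race cycles, and that $|M_i|\le y+\kappa i$ for all $i\le k$. Then*
$$\begin{aligned}X_k^o&\ge X_0^o+\kappa k-C_1y,\\ G_k^j&\ge G_0^j+\kappa k-C_1y,&&j\notin\{o\}\cup\mathcal C,\\ G_k^j&\ge G_0^j+V_k^o-V_k^j-C_1y,&&j\in\mathcal C .\end{aligned}$$

This is proved in Appendix B.4.

In the empty state, the pacer is ranked first with probability $1/n$. In a race cycle, with probability at least $c$, we have $\zeta^o>0$ and all batches sent elsewhere are empty. So for any fixed $y,y'\ge1$, the chain can reach a state in which only the pacer is nonempty and $X^o>C_1y+y'$. It does so in a fixed number of cycles, before $\omega_0$, with probability bounded below uniformly in $\epsilon$.

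Restart the clock in that state, and drive the race cycles by $\xi$. By Lemma 4 and induction on $k$, on the event
$$\{\tau_{y'}>t\}\cap\{|M_k|\le y+\kappa k\text{ for all }k\le t\}\tag{10}$$
the pacer is strictly longest and $X_k^o>\kappa k$ for all $k\le t$.

Take $\epsilon\ge0$ and $y'=y_1$. By Azuma's inequality, $\mathbb P(|M_k|>y+\kappa k)\le Ce^{-c(y+k)}$. Suppose that the first such violation occurs at time $k<\tau_{y_1}$. Then all earlier cycles were race cycles, so the later increments of $W$ are independent of this event. By (3), the part of $\{\tau_{y_1}>t\}$ outside (10) has probability at most
$$\sum_{k\le t}Ce^{-c(y+k)}\,\mathbb P(\tau_{y_1+2\Delta k}>t-k)\le Ce^{-cy}t^{-p/2}.$$
Here we used $1+t\le(1+k)(1+t-k)$.

Fix $y$ large. By (5), the event (10) has probability at least $ct^{-p/2}$ for $1\le t\le\epsilon^{-2}$. Therefore, for every nondecreasing $g\ge0$,
$$\mathbb E\sum_{k<\omega_0}g(|X_k|)\ge c\sum_{1\le t\le\epsilon^{-2}}g(\kappa t)\,t^{-p/2}.\tag{11}$$

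**Step 5.** We combine the bounds.

Let $\epsilon>0$ and $r\ge0$. By (9),
$$\mathbb E_\nu R^{r+1}\le C\sum_{t\ge1}t^{r-p/2}e^{-c\epsilon^2t}\le C\Phi_r(\epsilon).$$
With (7) and (11), this gives $\mathbb E\sum_{k<\omega_0}|X_k|^r\asymp\Phi_r(\epsilon)$. In particular, $\mathbb E\omega_0\asymp\Phi_0(\epsilon)$. Part (a) follows from the regenerative formula for the stationary law.

Let $\epsilon=0$. All rounds are finite and $J<\infty$, so the chain is recurrent. By (9) and (11), $\mathbb E\omega_0<\infty$ exactly when $p>2$. In that case, take $g=\mathbf 1_{(y,\infty)}$. The upper tail bound follows from $\mathbb E_\nu[R;R>y]\le Cy^{1-p/2}$, and the lower one from (11). This proves (b).

Let $\epsilon<0$. Every coordinate of $W$ has positive drift. So for large $y$ and $y'$, the event (10) holds for all $t$ with positive probability. Hence the empty state is transient.

After the last visit to the empty state, or from the start if there is none, only finitely many rounds begin. Some round is therefore infinite. In that round $N=\infty$ and $L<\infty$. Thus, eventually, every cycle is a race cycle in which the pacer wastes no service. The strong law of large numbers gives (c). ∎

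### B.1. Proof of Lemma 1

Write $\mathbb P_0$ for the law at $\epsilon=0$. By Theorem A.1, for all large integers $\ell$,
$$\mathbb P_0\big(\tau_{y_1}>\ell,\ \min_jW_\ell^j\ge\sqrt\ell\big)\ge c\ell^{-p/2}.$$
If $\ell\ge y^2$, the Markov property gives $\mathbb P_0(\tau_{y_1}>\ell+t)\ge c\ell^{-p/2}\mathbb P_0(\tau_y>t)$. Taking $\ell$ of order $y^2$, we obtain
$$\mathbb P_0(\tau_y>t)\le Cy^p(1+t)^{-p/2}.\tag{12}$$

Let $\widetilde W$ be any centered walk with bounded increments, driven by the same i.i.d. cycles as $W$. Put $t_i=\lfloor t2^{-i}\rfloor$. Since $\sum_{i\ge0}2^{-i/4}<7$, the event $|\widetilde W_t|>z\sqrt t$ implies
$$|\widetilde W_{t_i}-\widetilde W_{t_{i+1}}|>z\sqrt t\,2^{-i/4}/7\quad\text{for some }i .$$
This increment is independent of $\{\tau_y>t_{i+1}\}$. Hoeffding's inequality and (12) give, for $z\ge1$,
$$\mathbb P_0(|\widetilde W_t|>z\sqrt t,\ \tau_y>t)\le Cy^pt^{-p/2}\sum_{i\ge0}2^{ip/2}e^{-cz^22^{i/2}}\le Cy^pt^{-p/2}e^{-cz^2}.\tag{13}$$
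This settles the case $\epsilon=0$.

For $\epsilon>0$, only the batch law changes. By Assumption 1, the likelihood ratio of one batch is $1+\epsilon\psi(A)$, where $\psi$ is uniformly bounded and centered under $\mathbb P_0$. The likelihood ratio of $t$ cycles is therefore
$$\exp\big(\epsilon W_t'+O(\epsilon^2t)\big),$$
where $W'$ is a centered walk with bounded increments.

Apply (13) to $\widetilde W=(W,W')$. For $t\le s\epsilon^{-2}$, the likelihood ratio is at most $C_s\exp(\sqrt s\,|W'_t|/\sqrt t)$, and (4) follows by integration.

For a large fixed $z$, Theorem A.1 and (13) give $\mathbb P_0(\tau_{y_1}>t,\ |W_t'|\le z\sqrt t)\ge ct^{-p/2}$. On this event the likelihood ratio is bounded below when $t\le\epsilon^{-2}$. This proves (5).

Finally, (3) follows from (4) when $t\le t_*:=\lfloor\epsilon^{-2}\rfloor$. For $t>t_*$, fix a chaser $j$. Choose $\theta\in(0,1]$, independent of $\epsilon$, so small that $\mathbb Ee^{\theta\epsilon W_1^j}\le e^{-c\epsilon^2}$. By the Markov property at $t_*$ and (4),
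$$\mathbb P(\tau_y>t)\le\mathbb E\big[e^{\theta\epsilon(y+W_t^j)};\tau_y>t_*\big]\le Cy^pe^{\epsilon y}t_*^{-p/2}e^{-c\epsilon^2(t-t_*)}.$$
Reducing $c$ absorbs the factor $(t/t_*)^{p/2}$ and gives (3). ∎

### B.2. Proof of Lemma 2

Let $t_0$ be as in Definition 1, and put $y=|X_0|$. We claim that there is $\delta'>0$ such that the following holds for large $y$ and small $|\epsilon|$. If $|M_k|\le\delta'y$ for all $k\le\lceil t_0y\rceil$, then for some such $k$ we have $\eta_k\notin\mathcal A$ or $\max_{j\in\mathcal J}X_k^j\le\delta y/2$.

If the claim failed, fluid compactness would give a path on $[0,t_0]$ with $|x(0)|=1$ that uses only $\mathcal A$ and keeps $\max_{j\in\mathcal J}x_j\ge\delta/2$. This contradicts the hypothesis.

At the time supplied by the claim, either $\varsigma$ has occurred or $|X_k|\le y/2$. By Azuma's inequality, the condition on $M$ fails with probability at most $Ce^{-cy}$.

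Divide the time before $\varsigma$ into stages. A stage begun at size $y$ ends at $\varsigma$, when the size is at most $y/2$, or after $\lceil t_0y\rceil$ cycles, whichever comes first. Put $K=2t_0+4$ and consider
$$k+K|X_k|\mathbf 1_{\{k<\varsigma\}}$$
at the ends of the stages. Over a stage begun at size $y$, this quantity falls by at least $y$ with probability at least $1-Ce^{-cy}$. It never rises by more than $Cy$.

Choose $\theta>0$ small and then $y_0$ large, so that $e^{-\theta y}+Ce^{-cy+C\theta y}\le1$ for $y>y_0$. The exponential of $\theta$ times the displayed quantity is then a supermartingale over the stages. Fatou's lemma gives $\mathbb E[e^{\theta\varsigma}\mid\mathcal F_0]\le e^{\theta K|X_0|}$, and Markov's inequality completes the proof. ∎

### B.3. Proof of Lemma 3

**(a)** Let $\Gamma_k=|X_k|-X_k^o\ge0$. In a drain cycle of $[\alpha,\beta)$,
$$\Gamma_{k+1}-\Gamma_k\ge\zeta_k^{\eta_k(1)}-\zeta_k^o .$$
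By (E2), the right side has mean at least $c$, even conditionally on $\xi$. In a race cycle $\Gamma_k=0$, so $\Gamma$ cannot decrease, whatever the value of $\xi$.

Let $n_k$ count the drain cycles in $[\alpha,k)$. For suitable $\theta,c>0$, the process $\exp(cn_k-\theta\Gamma_k)$, stopped at $\beta$, is therefore a supermartingale conditionally on $\mathcal F_\alpha$ and $\xi$. It starts at a value at most $1$. If $L\ge\ell$, it is at least $e^{c\ell}$ at the start of some race cycle. The maximal inequality proves (a).

**(b)** Let $i<N$ and $j\in\mathcal C$. At the start of the $(i+1)$st race cycle of $[\alpha,\beta)$,
$$0\le X^o-X^j\le X_\alpha^o+W_i^j+2\Delta L<Y+W_i^j .$$
Hence $\tau_Y\ge N$.

**(c)** Fix a small $\theta>0$. We first show that
$$\mathbb E\sum_{\alpha\le k<\omega}e^{-\theta\delta|X_k|}\le C.\tag{14}$$
The interval $[\alpha,\omega)$ consists of at most $2L+2$ maximal runs of race or drain cycles. Each run begins at a stopping time. By (a), it suffices to bound the conditional mean contribution of one run.

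In a race run, $e^{-\theta\delta X_k^o}$ contracts in conditional mean by a fixed factor, because $v>0$. This bounds the contribution of the run. In a drain run, apply (6) at the first visit to $\{|x|\le y\}$. The expected time spent in that set is then at most $C(1+y)$. Summing against $e^{-\theta\delta y}$ proves (14).

Next put $\Psi_k^j=\exp(\theta X_k^j-\theta\delta|X_k|)$. Whenever $a_j(\eta_k)\le-2\delta\Delta$,
$$\mathbb E[\Psi_{k+1}^j\mid\mathcal F_k]\le\Psi_k^j+Ce^{-\theta\delta|X_k|}.\tag{15}$$
Indeed, if $X_k^j\ge\Delta$, the exponent increases by at most $\theta(\zeta_k^j+\delta\Delta)$, which is bounded and has mean at most $-c\theta$. If $X_k^j<\Delta$, then $\Psi_{k+1}^j\le Ce^{-\theta\delta|X_k|}$.

For $j\in\mathcal E$, inequality (15) holds on $[\alpha,\omega)$, and $\Psi_\alpha^j\le e^{\theta y_0}$. For $j=o$, it holds on $[\beta,\omega)$, and $\Psi_\beta^o\le e^{\theta y_0}$ on the event $\{X_\beta^o\le y_0\}$.

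At time $\omega$, one of three cases occurs: $|X_\omega|\le y_0$; a bystander is longest; or the pacer is longest and $X^o_\beta\le y_0$. Thus
$$e^{\theta(1-\delta)|X_\omega|}\le e^{\theta y_0}+\sum_{j\in\mathcal E}\Psi_\omega^j+\Psi_\omega^o\mathbf 1_{\{X_\beta^o\le y_0\}}.$$
Optional stopping in (15), Fatou's lemma and (14) give (c). ∎

### B.4. Proof of Lemma 4

For small $|\epsilon|$, every conditional drift is within $\kappa$ of its value at $\Lambda_c$. The hypotheses therefore give, for $0\le i\le k$,
$$V_i^j\ge(v-2\kappa)i-Cy\qquad\text{for }j\in\{o\}\cup\mathcal C,$$
$$V_k^j-V_i^j\le(v-5\kappa)k+Cy\qquad\text{for all other }j .$$
By (2), a chaser satisfies $X_k^j\le X_0^j+V_k^j+Cy$. Any server outside $\{o\}\cup\mathcal C$ satisfies $X_k^j\le X_0^j+(v-5\kappa)k+Cy$. Combining these bounds with $X_k^o\ge X_0^o+V_k^o$ proves the three inequalities. ∎

## Appendix C. Proof of Theorem 2

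Let $\mathbb P^*=\epsilon^{-p}\mathbb P_\nu$, and let $\mathbb E^*$ denote integration against this measure. Since $N\le\omega\le R$, equations (9), (7) and (11) give
$$\mathbb P^*(\epsilon^2N>s)\le\mathbb P^*(\epsilon^2\omega>s)\le Cs^{-p/2}e^{-cs},\qquad \mathbb E^*[\epsilon^2\omega]\ge c.\tag{16}$$

Call a round *regular* if $Y\le\epsilon^{-1/2}$, $|X_\omega|\le\epsilon^{-1/2}$, $\omega\le\epsilon^{-5/2}$, and for all $k\le\epsilon^{-5/2}$,
$$|M_k|\le\min\{\epsilon^{-3/2},\ \epsilon^{-1/2}+\kappa k\},\qquad d_k\le K|X_k|+\epsilon^{-1}.$$
The tail bound for $Y$, Lemma 3(c), (9), Azuma's inequality and (6) show that irregular rounds have $\mathbb P_\nu$-probability at most $C\exp(-c\epsilon^{-1/2})$. Their $\mathbb P^*$-measure therefore tends to zero.

**Step 1.** We determine the shape of a long round.

Take any sequence of regular rounds with $\epsilon\to0$ and $\epsilon^2\omega\to r\in(0,\infty)$. Along a subsequence, $\epsilon^2N\to s\le r$, and $\epsilon^2X_{\lfloor t\epsilon^{-2}\rfloor}$ converges uniformly to a fluid path $x(t)$.

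This path satisfies $x(0)=x(r)=0$. It uses only $\mathcal R$ on $[0,s]$ and only $\mathcal D$ on $[s,r]$. For $\hat\beta\le k\le\omega$ we have $\omega-k\le d_k$, so
$$r-t\le K|x(t)|,\qquad s\le t\le r .$$
It follows that $s>0$ and that $x$ does not vanish on $[s,r)$.

Fluid paths are invariant under scaling. So Assumption 2 gives $x(t)=s\phi(t/s)$ for $t\le\min\{r,Ds\}$. Comparing the zeros of the two sides gives $r=Ds$.

For bounded continuous $g$, put $F_g(s)=s\int_0^Dg(s\phi(t))\,dt$. We have shown that
$$\epsilon^2\sum_{k<\omega}g(\epsilon^2X_k)-F_g(\epsilon^2N)\to0,$$
uniformly over regular rounds with $\epsilon^2\omega$ in a fixed interval $[r_0,r_1]\subset(0,\infty)$.

Both terms are bounded by $C\epsilon^2\omega$. By (16), rounds with $\epsilon^2\omega\notin[r_0,r_1]$ contribute at most $Cr_0^{1-p/2}+Ce^{-cr_1}$ under $\mathbb E^*$. Since $p<2$, we conclude that
$$\mathbb E^*\Big[\epsilon^2\sum_{k<\omega}g(\epsilon^2X_k)\Big]=\mathbb E^*F_g(\epsilon^2N)+o(1).\tag{17}$$

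**Step 2.** We compute Brownian survival probabilities near the vertex.

Let $B$ be Brownian motion from $0$ with covariance $\Sigma$ and drift $-b$. By Donsker's theorem, $\epsilon W_{\lfloor\cdot\,\epsilon^{-2}\rfloor}\Rightarrow B$. For $z\in\mathbb R^m$, define
$$P_s(z)=\mathbb P(z+B_t\in\mathcal K\text{ for all }t\le s).$$
We claim that, for each $s>0$,
$$P_s(z)=c_\Sigma u(z)H(s)+o(|z|^p),\qquad z\to0.\tag{18}$$

For $z\notin\mathcal K$, both $P_s(z)$ and $u(z)$ vanish. For $z\in\mathcal K$, Girsanov's theorem gives
$$P_s(z)=\int_{\mathcal K}k_s(z,z')\exp\Big(-b^\top\Sigma^{-1}(z'-z)-\frac s2\,b^\top\Sigma^{-1}b\Big)dz'.$$
Theorem A.2 evaluates this integral over any bounded set.

To control the remainder, apply (4) with $y=2|z|/\epsilon$ and let $\epsilon\to0$. By the portmanteau theorem, the probability that $z+B$ stays in $\mathcal K$ until time $s$ and $|B_s|>\ell$ is at most $C_s|z|^pe^{-\ell/\sqrt s}$. Letting $z\to0$ and then $\ell\to\infty$ proves (18).

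The function $H$ is positive and continuous by its definition. It is nonincreasing by (18).

**Step 3.** We identify the law of the race length up to a constant factor.

Fix $0<h<\min\{s,1\}$, and put $t_h=\lfloor h\epsilon^{-2}\rfloor$ and $t_s=\lfloor s\epsilon^{-2}\rfloor$. For small $\epsilon$, every regular round with $N>t_h$ satisfies
$$\min_jW_i^j>-\epsilon^{-1/2}\quad(i<N),\qquad \min_jW_N^j\le C\epsilon^{-1/2}.\tag{19}$$
The first inequality is Lemma 3(b). For the second, apply Lemma 4 at time $\hat\beta$ with $y=\epsilon^{-1/2}$. Note that $V^o_{\hat\beta}-V^j_{\hat\beta}\ge W_N^j-Y$. If the inequality failed for a large enough $C$, the pacer would be strictly longest and above $y_0$ at time $\hat\beta$. Cycle $\hat\beta$ would then be one more race cycle in $[\alpha,\beta)$, a contradiction.

On these rounds, (19) places the event $\{N>t_s\}$ between the two events
$$\Big\{\min_{t_h\le i\le t_s}\min_jW_i^j>C\epsilon^{-1/2}\Big\}\quad\text{and}\quad\Big\{\min_{t_h\le i\le t_s}\min_jW_i^j>-\epsilon^{-1/2}\Big\}.$$

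Put $\widehat W=\epsilon W_{t_h}$. By (8) and (4), for small $\epsilon$,
$$\mathbb E^*\big[|\widehat W|^q;N>t_h\big]\le Ch^{(q-p)/2},\qquad q\in\{0,p,p+1\},\tag{20}$$
where $C$ does not depend on $h$.

The pair $(\mathbf 1_{\{N>t_h\}},\widehat W)$ is independent of $(\xi_i)_{i>t_h}$. The vector of coordinatewise minima of $B$ on $[0,s-h]$ has a continuous distribution function. Hence, by Donsker's theorem, the conditional probabilities of both displayed events are $P_{s-h}(\widehat W)+o(1)$, uniformly in $\widehat W$. Using (20) with $q=0$, we get
$$\mathbb P^*(\epsilon^2N>s)=\mathbb E^*\big[P_{s-h}(\widehat W);N>t_h\big]+o(1).\tag{21}$$

Fix $\delta'>0$. We use (18), the monotonicity of $P_s$ in $s$, and the continuity of $H$. They give a constant $C'$ such that, for all small $h$ and all $z$,
$$|P_{s-h}(z)-c_\Sigma u(z)H(s)|\le\delta'|z|^p+C'|z|^{p+1}.$$
Put $\varkappa(\epsilon,h)=c_\Sigma\mathbb E^*[u(\widehat W);N>t_h]$, which does not depend on $s$. Equations (20) and (21) give
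$$\lim_{h\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \big|\mathbb P^*(\epsilon^2N>s)-\varkappa(\epsilon,h)H(s)\big|=0 .$$
Applying this at $s$ and at $1$ eliminates $\varkappa(\epsilon,h)$:
$$\mathbb P^*(\epsilon^2N>s)-\frac{H(s)}{H(1)}\,\mathbb P^*(\epsilon^2N>1)\to0.\tag{22}$$

**Step 4.** We pass to the stationary law.

By (16) and (22), every sequence $\epsilon\downarrow0$ has a subsequence along which $\mathbb P^*(\epsilon^2N>s)\to\varkappa H(s)$ for all $s>0$, for some $\varkappa\ge0$.

The upper bound in (16) is integrable in $s$, because $p<2$. If $\varkappa$ were zero, then $\mathbb E^*[\epsilon^2N]$ would tend to zero. By (17) with $g=1$, this would contradict the lower bound in (16). Thus $\varkappa>0$, and $0<\int s\,d(-H)(s)<\infty$.

The function $F_g$ is continuous and satisfies $|F_g(s)|\le Cs$. So the same upper bound gives $\mathbb E^*F_g(\epsilon^2N)\to\varkappa\int F_g\,d(-H)$. Let $X$ be the stationary scaled queue-length vector. By (7) and (17),
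$$\mathbb Eg(\epsilon^2X)=\frac{\mathbb E_\nu\sum_{k<\omega}g(\epsilon^2X_k)}{\mathbb E_\nu\omega}\ \longrightarrow\ \frac{\int F_g\,d(-H)}{D\int s\,d(-H)(s)}=\mathbb E\,g(\Theta\phi(U)).$$
The limit does not depend on the subsequence, which proves weak convergence. Theorem 1(a) bounds every moment of $\epsilon^2\mathbf Q$, so the moments converge as well.

Finally, let $m=1$ and $u(z)=z$. Direct integration gives
$$H(s)=\Sigma s^{-1/2}e^{-b^2s/(2\Sigma)}-b\sqrt\Sigma\int_{b\sqrt{s/\Sigma}}^\infty e^{-z^2/2}dz .$$
Hence $-sH'(s)=\tfrac12\Sigma s^{-1/2}e^{-b^2s/(2\Sigma)}$. This is proportional to the density of $(\Sigma/b^2)Z^2$. ∎

## Appendix D. Proof of Corollary 1

**Step 1.** We check the edge $20/3$.

Take $o=1$, $\mathcal C=\{2\}$ and $\mathcal E=\{3,4\}$. The race drift is $(1/3,\,1/3,\,-3,\,-17)$, and the drain drift is $(-1,\,-1/3,\,-2/3,\,-52/3)$. Servers 3 and 4 have negative drift under every permutation. Thus (E1)–(E3) hold, with $\iota=1$ and $b=0.15$.

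**Step 2.** We check the edge $10$.

Take $o=2$, $\mathcal C=\{3\}$ and $\mathcal E=\{1,4\}$. Server 4 always has drift at most $-10$. When server 1, 2 or 3 leads, the drifts of the first three servers are, respectively,
$$(1,\ 3/2,\ -3),\qquad(-1,\ 1/2,\ 1/2),\qquad(-1,\ -2,\ -1/2).$$
All conditions are immediate, with $\iota=1$ and $b=0.10$, except that $\mathcal S_4$ empties $\mathcal E$.

A fluid path with $|x(0)|\le1$ has $x_4=0$ from time $1/10$ on. After that time, and while $x_1>0$, it is in one of three regions.

1. *$x_1=x_3\ge x_2$.* At almost every such time $\dot x_1=\dot x_3$. So the time shares $\theta_1,\theta_2,\theta_3$ of the three leaders satisfy $4\theta_1=\frac32\theta_2+\frac12\theta_3$. Hence $\theta_1\le3/11$, and $\dot x_1=2\theta_1-1\le-5/11$.

2. *$x_1>x_3$ and $x_1\ge x_2$.* Server 3 does not lead, so $x_2-x_1$ increases at rate at least $1/2$. While $x_1>x_2$, only server 1 leads, and $x_1-x_3$ increases. The path therefore leaves this region for the third one.

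3. *$x_1<\max\{x_2,x_3\}$.* Here $\dot x_1=-1$, while the maximum decreases at rate at most $1/2$. The path stays in this region until $x_1=0$.

The regions can be visited only in this order. The time spent in each is at most a constant times the size of the state on entry. Since the path is Lipschitz, it reaches $x_1=x_4=0$ within a bounded time.

**Step 3.** We compute the limits.

At each edge, the drift is constant on $\mathcal R$ and constant on $\mathcal D$. Assumption 2 therefore holds, with $D=2$ and the stated $\phi$. Since $T=1$, for the single chaser $j$ we have
$$\Sigma=(f_o+f_j)\,\mathbb EA^2-\Lambda_c^2(f_j-f_o)^2+\sigma_o^2+\sigma_j^2 .$$
At both edges $\Lambda_c(f_j-f_o)=1$. Finally, $\frac12\int_0^2\|\phi(t)\|_1dt$ equals $5/18$ at the first edge and $13/32$ at the second. Theorems 1(b) and 2, with $p=1$, give the result. ∎

## Appendix E. Proof of Corollary 2

Take $o=1$, $\mathcal C=\{2,3\}$ and $\mathcal E=\{4\}$. At $\Lambda_c=20/3$, the race drift is $T(1/3,\,1/3,\,1/3,\,-58/3)$. Under every other permutation, the drift is $T(-1,\,-1/3,\,-1/3,\,-50/3)$. So (E1)–(E3) hold with $\iota=1$, for every $q$.

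Let $\sigma_A^2$ be the batch variance at $\Lambda_c$. Conditioning on the slot assignment gives
$$\Sigma_{jj}=T(0.55\,\sigma_A^2+\sigma_1^2+\sigma_j^2)+q\,(7T/3)^2,\qquad j=2,3,$$
$$\Sigma_{23}=T(0.2\,\sigma_A^2+\sigma_1^2)-q\,(7T/3)^2 .$$

At $q=0$ the correlation is positive, so $p<2$ by (1). At $q=1$ the correlation tends to $-1$ as $T\to\infty$, so $p>4$ for all large $T$. The exponent $p$ is continuous in $q$, and hence takes every value in $(2,4)$. Theorem 1(a) gives $\vartheta=2$ at $q=0$, $\vartheta=0$ at $q=1$, and $\vartheta=4-p$ whenever $2<p<4$. Transience below the edge follows from Theorem 1(c). ∎
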